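# Extinction Thresholds for Laplacian Eigenvalues of Lattice Graph Percolation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** With the Laplacian as shift operator, a $D$-dimensional lattice graph (a Cartesian product of complete graphs) has at most $2^D$ frequencies, and each nonzero frequency is highly degenerate. This paper asks how many links can fail at random before a given frequency stops being an exact eigenvalue. The dimension $D$ is fixed, and the side lengths are fixed integer multiples of $M\to\infty$. For a frequency whose multiplicity has order $M^s$ with $s\ge3$, extinction occurs after order $M^s\log M$ failures, and this number is determined up to $o(M^s)$. For equal side lengths, its second term is given by the Linial–Peled constant for the homology of random simplicial complexes. Unequal side lengths give explicit generalizations of that constant. For every $s\ge2$, the multiplicity in the critical window is computed up to $o(M^{s-1})$. For $s=2$, the multiplicity beyond the critical point has a Poisson limit.

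## I. Introduction

A polynomial graph filter removes an entire eigenspace of the shift operator by placing one root at the corresponding eigenvalue. Networks with few distinct eigenvalues therefore admit short exact filters. The lattice graph with side lengths $M_1,\dots,M_D$ is a basic example. Its Laplacian eigenvalues are the subset sums of the side lengths, so a filter of degree less than $2^D$ reaches exact consensus however large the network is. When links fail, these large eigenspaces break up.

Kruzick and Moura [1], [2] studied bond percolation on these graphs and obtained deterministic equivalents for the empirical spectral distribution. As they point out, such approximations give no guarantee about a vanishing fraction of the spectrum. In particular, they cannot answer the following question: *for how long does each frequency of the lattice remain an exact eigenvalue of the percolated graph?*

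Little follows from classical results. Deleting a link is a rank one change of the Laplacian, so an eigenvalue of multiplicity $k$ survives any $k-1$ deletions. An eigenvector survives if it takes equal values at the ends of each deleted link [3]. For $D=1$ the answer is known. A graph on $N$ nodes has Laplacian eigenvalue $N$ exactly when its complement is disconnected [4], so extinction occurs at the Erdős–Rényi connectivity threshold [5]. The connectivity threshold is also known for lattices with equal sides [6], but it turns out not to govern the largest eigenvalue when $D\ge2$. Persistence of degenerate eigenvalues under periodic changes of link weights is studied for other lattices in [7]. The question above does not appear to have been considered for $D\ge 2$.

This paper answers it for the Laplacian when $D$ is fixed and $M_d=a_dM$ for fixed positive integers $a_d$. For example, let all sides equal $M$, so that the frequencies are $0,M,\dots,DM$, and delete links in uniformly random order. For $3\le s\le D$, the frequency $sM$ disappears after

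$$
\frac{D}{2s}\,M^s\left(\log\frac{(D-s+1)M}{c^*_{s-1}}+o_P(1)\right) \tag{1}
$$

deletions. Here $c_2^*\approx2.754,\ c_3^*\approx3.907,\dots$ are the constants of Linial and Peled [8] for the appearance of top homology in random simplicial complexes.

The main step shows that, near extinction, the eigenspace is trapped between the kernels of two nearly equal sparse incidence matrices. Part of this step follows the cocycle counting strategy of [12], [13]. The resulting matrices are multipartite and unsigned, and their columns are not sampled independently, so the results of [8] do not apply to them directly. Their nullity is found by adapting the arguments of [8], [9], [10] to several types. Exact extinction also requires an analogue of the small core theorem of Aronshtam, Linial, Łuczak, and Meshulam [11], for which a different and short proof is given.

Section II fixes the model and states the cited results. Section III describes the eigenspace in Theorem 2 and computes its dimension in Theorem 3. Theorems 4 and 5 treat extinction, and Corollary 1 gives the general form of (1). Section IV concludes.

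## II. Background

### A. Lattice Graphs and Link Failures

Fix positive integers $a_1,\dots,a_D$, and put $M_d=a_dM$ and $a=\sum_d a_d$. A **symbol** of dimension $d$ is a pair $(d,i)$ with $1\le i\le M_d$. A **node** is a set consisting of one symbol of each dimension. In the **lattice graph**, two nodes form a **link** if they differ in exactly one dimension. There are $N=\prod_dM_d$ nodes, each of degree $\gamma=\sum_d(M_d-1)$. A link is determined by the $D+1$ symbols of its endpoints.

In the **percolation model**, each link is kept independently with probability $p$ and **fails** with probability $q=1-p$. Let $F$ be the set of failed links. The percolated graph has Laplacian $L=L_0-L_F$, where $L_0$ and $L_F$ are the Laplacians of the lattice and of $F$. For a signal $v$, let $\nabla v$ be the set of links across which $v$ changes. Then $L_Fv=0$ if and only if $\nabla v\cap F=\emptyset$.

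Limits are taken as $M\to\infty$, and **whp** means with probability tending to one. The notations $o_P(1)$ and $O_P(1)$ refer to convergence to zero and boundedness in probability. Constants denoted $C$ may change between occurrences and do not depend on $M$.

### B. Graph Frequencies

If $\Sigma_d$ sums a signal along dimension $d$, then $L_0=\sum_d(M_dI-\Sigma_d)$. Each $S\subseteq\{1,\dots,D\}$ therefore contributes the eigenvalue $\sum_{d\in S}M_d$ with multiplicity $\prod_{d\in S}(M_d-1)$. The corresponding eigenvectors depend only on the dimensions in $S$.

Fix a nonzero frequency $\lambda=\ell M$, and let

$$
\mathcal S=\Big\{S:\sum_{d\in S}a_d=\ell\Big\},\qquad s=\max_{S\in\mathcal S}|S|,\qquad a_S=\prod_{d\in S}a_d .
$$

The number $s$ is the **order** of $\lambda$. Let $a_*$ be the largest $a_S$ among the members of $\mathcal S$ of size $s$, and let $\mathcal S_*$ consist of the members of size $s$ that attain it. The object of study is $m_\lambda=\dim\ker(L-\lambda I)$.

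### C. Random Complexes and Counting Tools

The following theorem is quoted only to identify the constants in (1).

**Theorem 1 (Linial–Peled Threshold [8], [9]).** *For $k\ge2$, let $x$ be the root in $(0,1)$ of $(k+1)(1-x)+(1+kx)\log x=0$, and let $c_k^*=-\log x/(1-x)^k$. Include each $k$-simplex on $n$ vertices independently with probability $c/n$. With probability tending to one, the real $k$-th homology has dimension of order $n^k$ if $c>c_k^*$, and is generated by boundaries of $(k+1)$-simplices if $c<c_k^*$.*

The proofs use three classical facts.

- A connected graph with $k$ vertices and minimum degree at least three has a spanning tree with at least $k/4$ leaves [14].
- If all $s$ projections of a set of $s$-tuples that omit one coordinate have size at most $k$, then the set has size at most $k^{s/(s-1)}$ (Loomis–Whitney [15]).
- Increasing events are positively correlated under a product measure (Harris [16]).

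## III. Main Results

The first lemma shows that $\lambda$ can remain an eigenvalue only through eigenvectors of the original lattice. Define

$$
V_\lambda(F)=\ker(L_0-\lambda I)\cap\ker L_F ,
$$

a space that shrinks as $F$ grows.

**Lemma 1 (Persistence Criterion).** *If $\|L_F\|<M$, or if $\lambda$ is the largest frequency $aM$, then $\ker(L-\lambda I)=V_\lambda(F)$. The condition $\|L_F\|<M$ holds whp when $q\le1/(4a)$.*

**Proof.** Clearly $V_\lambda(F)\subseteq\ker(L-\lambda I)$. Conversely, suppose that $(L_0-\lambda I)v=L_Fv=u$. Every eigenvalue $\mu$ of $L_0-\lambda I$ is an integer multiple of $M$, so $\mu\le\mu^2/M$. Since $L_F$ is positive semidefinite,

$$
\|u\|^2\le\|L_F\|\,\langle u,v\rangle\le\|L_F\|\,\|u\|^2/M .
$$

Thus $u=0$ if $\|L_F\|<M$. If $\lambda=aM$, then $\langle u,v\rangle\le0$, and again $u=0$. Finally, $\|L_F\|$ is at most twice the maximum degree of $F$. For $q\le 1/(4a)$, that degree is less than $M/2$ whp by the Chernoff bound. ∎

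The space $V_\lambda(F)$ is best described in terms of sublattices. A **pattern** $\sigma$ of **type** $S$ consists of one symbol of each dimension in $S$, and $\mathbf 1_\sigma$ is the indicator of the nodes containing $\sigma$. A **cell** is a pattern with type in $\mathcal S$. It is **full** if it has $s$ symbols and **dominant** if its type lies in $\mathcal S_*$. A **face** is a subset of size $s-1$ of a full cell. For the largest frequency, cells are nodes and faces correspond to axis-parallel lines.

A link **touches** a cell if exactly one of its endpoints contains the cell. Each link touches at most $2|\mathcal S|$ cells. A cell $\sigma$ of type $S$ is touched by

$$
b_\sigma=\frac{N(\lambda-|S|)}{a_SM^{|S|}}
$$

links. It is **intact** if none of these fails, which has probability $\rho_\sigma=p^{b_\sigma}$. Write $b(Y)=\sum_{\sigma\in Y}b_\sigma$, and let $b$ and $\rho$ be the values of $b_\sigma$ and $\rho_\sigma$ for dominant cells.

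From here through Theorem 5, the model is assumed to be in the **critical window**

$$
s\ge2,\qquad M\rho\to c\in(0,\infty). \tag{2}
$$

Smaller $c$ corresponds to more failures. Since $b=\Theta(M^{D+1-s})$, condition (2) gives $qb=\log(M/c)+o(1)$, and Lemma 1 applies whp. For large $M$, a full cell has $\frac12\log M\le qb_\sigma=O(\log M)$ and $\rho_\sigma=O(1/M)$, with $\rho_\sigma=o(1/M)$ unless it is dominant. A cell that is not full has $qb_\sigma=\Omega(M\log M)$.

For a real function $f$ on cells, let $Uf=\sum_\sigma f(\sigma)\mathbf 1_\sigma$. The range of $U$ contains $\ker(L_0-\lambda I)$. If $f$ is supported on full cells, put $(\partial f)(\tau)=\sum_{\sigma\supset\tau}f(\sigma)$ for each face $\tau$. The formula for $L_0$ in Section II-B gives

$$
(L_0-\lambda I)Uf=-\sum_\tau(\partial f)(\tau)\,\mathbf 1_\tau . \tag{3}
$$

Let $\partial_Y$ be the restriction of $\partial$ to functions supported on $Y$.

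Call a set of cells **closed** if no failed link touches exactly one of its members. Call it **linked** if it is connected under the relation of being touched by a common failed link. Put $\kappa=3^{-D}/a$ and $K=\lceil8(s+1)/\kappa\rceil$. Two random sets will control the eigenspace:

- $\mathcal I$ is the set of intact dominant cells.
- $\mathcal W$ is the union of all closed linked sets of at most $K$ full cells.

A single cell is closed exactly when it is intact, so $\mathcal I\subseteq\mathcal W$.

The union bounds below share one counting device. An **extension** of a set $X$ of cells is a pair $(Y,J)$, where $Y\supseteq X$ is a set of cells and $J$ is a set of links, such that every component of the bipartite touching graph on $Y\cup J$ meets $X$. Put $r=2^{2|\mathcal S|}$.

**Lemma 2 (Counting Extensions).** *For every $X$ and every $\theta>0$, the extensions of $X$ satisfy*

$$
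\sum_{(Y,J)}\theta^{|J|}e^{-r\theta b(Y)}\le1 .
$$

**Proof.** Run a random exploration with initial queue $X$, processing each queued cell once. When a cell is processed, each link touching it independently receives either no mark, with probability $1/(1+r\theta)$, or one of $r$ marks, each with probability $\theta/(1+r\theta)$. A mark selects the link and names a subset of the cells it touches, which are then queued. Output the processed cells and the selected links.

The extension $(Y,J)$ is output if each link of $J$ is marked at its first opportunity with the cells of $Y$ that it touches, and no other marks occur. This has probability at least $\theta^{|J|}(1+r\theta)^{-b(Y)}$. Different outputs are disjoint events. ∎

**Lemma 3 (Localization).** *Under (2), whp every $v$ in the range of $U$ with $L_Fv=0$ has the form $\alpha\mathbf 1+Uf$, where $\alpha\in\mathbb R$ and $f$ is supported on $\mathcal W$.*

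**Proof.** The proof has three parts. The first is a deterministic expansion estimate, obtained by averaging over a base point as in [12], [13]. The second describes a minimal counterexample, and the third excludes it.

*Expansion.* For each $v$ in the range of $U$, there is an $f$ such that $Uf-v$ is constant and

$$
\kappa\, b(\operatorname{supp}f)\le|\nabla v| . \tag{4}
$$

To see this, let $x_Rz$ be the node that agrees with $x$ in the dimensions of $R$ and with $z$ elsewhere. For fixed $z$, Möbius inversion gives $v=\sum_Rv_R$, where

$$
v_R(x)=\sum_{R'\subseteq R}(-1)^{|R\setminus R'|}\,v(x_{R'}z).
$$

The signal $v_R$ depends only on the dimensions in $R$. It vanishes unless $R$ is contained in a member of $\mathcal S$.

For $d\in R$, the value $v_R(x)$ is a signed sum of $2^{|R|-1}$ differences along dimension $d$. If $x$ and $z$ are independent and uniform, each difference is nonzero with probability at most $2|\nabla v|/(NM)$. Hence some $z$ satisfies

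$$
\sum_{R\ne\emptyset}|\operatorname{supp}v_R|\le3^D|\nabla v|/M .
$$

Expand each nonzero $v_R$ with $R\neq\emptyset$ in the cells of one type $S\supseteq R$. Since $b_\sigma\le aM|\operatorname{supp}\mathbf 1_\sigma|$, the sum of these expansions satisfies (4).

*A minimal counterexample.* Let $\mathcal P=\{f:L_FUf=0\}$. This space is defined by one linear equation for each failed link, with coefficients $\pm1$ on the cells that the link touches. Let $\mathcal P_0$ be spanned by the members of $\mathcal P$ supported on $\mathcal W$ and the functions $f$ with $Uf$ constant. It suffices to show that $\mathcal P=\mathcal P_0$ whp.

Otherwise, choose $f\in\mathcal P\setminus\mathcal P_0$ whose support $Y$ minimizes $b(Y)$. Minimality and (4) give $|\nabla Uf|\ge\kappa b(Y)$. The members of $\mathcal P$ supported on $Y$ are all multiples of $f$. Indeed, if they were not, $f$ would be a sum of two members with strictly smaller supports, both in $\mathcal P_0$.

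Consequently, the equations of some $J\subseteq F$ with $|J|=|Y|-1$ determine $f$ up to a scalar among functions supported on $Y$. The touching graph on $Y\cup J$ is connected, since the restriction of $f$ to any component also solves these equations. Thus $Y$ is linked, and it is closed because $f\in\mathcal P$. If $qb(Y)\le\frac K2\log M$, then $Y$ consists of at most $K$ full cells, so $Y\subseteq\mathcal W$ and $f\in\mathcal P_0$. Therefore $qb(Y)>\frac K2\log M$.

*Union bound.* The pair $(Y,J)$ determines the set $\nabla Uf$, which is disjoint from $J$. All links of $J$ fail, and no link of $\nabla Uf$ does. With $\theta=\kappa q/(2r)$, the probability of this is at most

$$
q^{|J|}e^{-\kappa qb(Y)}=\theta^{|J|}e^{-r\theta b(Y)}\Big[(2r/\kappa)^{|J|}e^{-\kappa qb(Y)/2}\Big].
$$

Because $qb(Y)\ge\frac12|Y|\log M$, the bracket is at most $e^{-\kappa qb(Y)/4}\le M^{-s-1}$ for large $M$. Apply Lemma 2 with $X$ a single cell, and sum over the $O(M^s)$ cells. ∎

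The next lemma shows that $\mathcal W$ behaves much like an independent sample. A set of full cells is **thin** if each face lies in at most $\sqrt M$ of its members. A link is **private** to $\sigma\in Y$ if it touches $\sigma$ and no other cell of $Y$. A **box** at a face $\tau$ is specified by a face $\zeta$ of the same type that is disjoint from $\tau$. Its **corners** are the $2^{s-1}$ faces of that type contained in $\tau\cup\zeta$.

**Lemma 4 (Properties of $\mathcal W$).** *Under (2), the following hold.*

1. *Each cell $\sigma$ of a thin set has $(1-O(M^{-1/2}))b_\sigma$ private links.*
2. *The set $\mathcal W$ is thin whp. There is $\epsilon_M\to0$ such that every set $X$ of full cells satisfies*
$$
\Pr(X\subseteq\mathcal W,\ \mathcal W\text{ thin})\le\prod_{\sigma\in X}(1+\epsilon_M)\rho_\sigma . \tag{5}
$$
3. *Uniformly over sets $X$ of full cells of bounded size, $\Pr(X\subseteq\mathcal W,\,X\not\subseteq\mathcal I)=o(M^{-|X|})$. If the cells are dominant, then*
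$$
\Pr(X\subseteq\mathcal I)=(1+o(1))\rho^{|X|}. \tag{6}
$$
4. *Whp every face $\tau$ has a box in which no corner other than $\tau$ lies in a cell of $\mathcal W$.*

**Proof.** *Part 1.* If $|\sigma'\setminus\sigma|=j\ge1$, then $O(M^{D+1-s-j})$ links touch both cells, because such a link contains $\sigma\cup\sigma'$ among its symbols. Each such $\sigma'$ has a face containing $\sigma\cap\sigma'$, and there are $O(M^{j-1})$ possibilities for that face. A thin set therefore has $O(M^{j-1/2})$ such cells $\sigma'$. Sum over $j$ and use $b_\sigma=\Theta(M^{D+1-s})$.

*Parts 2 and 3.* Let $\mathcal A(X,j)$ be the event that there is a thin closed set $Y\supseteq X$, with $|Y\setminus X|\ge j$, each of whose linked components meets $X$. On this event there is an extension $(Y,J)$ of $X$ with $J\subseteq F$ and $|J|\le|Y\setminus X|$, in which every link of $J$ touches at least two cells of $Y$. No private link of $Y$ fails. By Part 1, a given pair $(Y,J)$ occurs with probability at most $q^{|J|}\prod_{\sigma\in Y}(1+o(1))\rho_\sigma$.

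Take $\theta=q/\log^2M$, so that $r\theta b_\sigma=o(1)$ for full cells. The last bound is then at most

$$
\theta^{|J|}e^{-r\theta b(Y)}(\log M)^{2|Y\setminus X|}\prod_{\sigma\in Y}(1+\epsilon_M)\rho_\sigma ,
$$

where $\epsilon_M\to0$ does not depend on $X$, $Y$, or $J$. Each cell of $Y\setminus X$ contributes a factor $O(\log^2M/M)\le M^{-1/2}$. Lemma 2 gives

$$
\Pr(\mathcal A(X,j))\le M^{-j/2}\prod_{\sigma\in X}(1+\epsilon_M)\rho_\sigma . \tag{7}
$$

Unions of closed sets are closed. Hence $X\subseteq\mathcal W$ implies $\mathcal A(X,0)$ whenever $\mathcal W$ is thin or $K|X|\le\sqrt M$. The first case proves (5). By the second, the probability that some face lies in $k=\lceil\log M\rceil$ cells of $\mathcal W$ is $O(M^{s-1}C^k/k!)=o(1)$. This proves Part 2.

For bounded $X$, the second case also gives $\Pr(X\subseteq\mathcal W)\le(1+o(1))\prod_{\sigma\in X}\rho_\sigma$. This is $o(M^{-|X|})$ if some cell of $X$ is not dominant. If all are dominant, then $\Pr(X\subseteq\mathcal I)\ge\rho^{|X|}$. Part 3 follows.

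*Part 4.* Fix $\tau$, and now let $k=\lceil\log^2M\rceil$. Choose faces $\zeta_1,\dots,\zeta_k$ of the type of $\tau$, disjoint from $\tau$ and from each other. Let $Z_i$ be the set of $O(M)$ full cells that contain a corner of the $i$th box other than $\tau$. Each cell of $Z_i$ meets $\zeta_i$ and no other $\zeta_j$, so the sets $Z_i$ are disjoint.

Assign a link to $i$ if its symbols meet $\zeta_i$ and no other $\zeta_j$. For $\sigma\in Z_i$, all but an $O(k/M)$ fraction of the links touching $\sigma$ are assigned to $i$. The probability that none of those assigned links fails is therefore $O(1/M)$. By the Harris inequality, with probability bounded away from zero, every cell of $Z_i$ is touched by a failed link assigned to $i$. These events are independent for different $i$. Thus, with probability $1-e^{-\Omega(k)}$, at least $4s$ of the sets $Z_i$ contain no intact cell.

If all these sets meet $\mathcal W$, then $Z=\bigcup_iZ_i$ contains $4s$ cells of $\mathcal W$ that are not intact. Each lies in a closed linked set of between $2$ and $K$ full cells. Let $Y$ be the union of these $4s$ sets, and let $X$ contain one cell of $Z$ from each linked component of $Y$. Then $|X|\le4s$ and $|Y\setminus X|\ge|Y|/2\ge2s$, so $\mathcal A(X,2s)$ holds. Summing (7) over such $X\subseteq Z$ gives $O(k^{4s}M^{-s})$. A union bound over the $O(M^{s-1})$ faces completes the proof. ∎

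These lemmas reduce the eigenvalue problem to a sparse incidence matrix.

**Theorem 2 (Form of the Surviving Eigenspace).** *Under (2), whp*

$$
U(\ker\partial_{\mathcal I})\subseteq\ker(L-\lambda I)\subseteq U(\ker\partial_{\mathcal W}), \tag{8}
$$

*and every $f$ supported on $\mathcal W$ satisfies*

$$
|\nabla Uf|\ge\tfrac12\, b\,|\operatorname{supp}f| . \tag{9}
$$

*Moreover, $(m_\lambda-\dim\ker\partial_{\mathcal I})/M^{s-1}\to0$ in probability.*

**Proof.** The first inclusion follows from (3), since no failed link touches an intact cell. For the second, let $Lv=\lambda v$. By Lemmas 1 and 3, $L_0v=\lambda v$ and $v=\alpha\mathbf 1+Uf$ with $f$ supported on $\mathcal W$. Equation (3) becomes

$$
\sum_\tau(\partial f)(\tau)\mathbf 1_\tau=-\lambda\alpha\mathbf 1 . \tag{10}
$$

Fix a face $\tau$ of type $R$, and take the box provided by Lemma 4. Complete its corners to nodes, using the same symbols outside $R$, and take the alternating sum of (10) over these nodes. The constant cancels because $s\ge2$. Faces of other types cancel because each omits a dimension of $R$. What remains is the alternating sum of $\partial f$ over the corners, in which only $\tau$ can contribute. Hence $\partial f=0$, and (10) gives $\alpha=0$.

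Across a private link of $\sigma\in\mathcal W$, the signal $Uf$ changes by $\pm f(\sigma)$. Since $\mathcal W$ is thin whp, this proves (9), and $U$ is injective on functions supported on $\mathcal W$. Thus (8) gives $0\le m_\lambda-\dim\ker\partial_{\mathcal I}\le|\mathcal W\setminus\mathcal I|$. The right side has expectation $o(M^{s-1})$ by Lemma 4. ∎

The limiting multiplicity is described by scalar equations. For $S\in\mathcal S_*$ and $d\in S$, let

$$
w_d=a_d\big(1+|\{e\notin S:a_e=a_d\}|\big).
$$

A face of type $S\setminus\{d\}$ lies in exactly $w_dM$ full cells, all dominant. For $t>0$, let $y_d(t)\in(0,1)$ solve $-y\log(1-y)=w_dt$. Define

$$
\psi_S(t)=\frac{t}{\prod_{d\in S}y_d(t)},\qquad
\phi_S(t)=t-\sum_{d\in S}\frac{y_d(t)+(1-y_d(t))\log(1-y_d(t))}{w_d}, \tag{11}
$$

$$
\beta_S(c)=\max\big(\{0\}\cup\{\phi_S(t):\psi_S(t)=c\}\big).
$$

The power series of $-y\log(1-y)$ has positive coefficients from degree two on, so its logarithm is increasing and strictly convex in $\log y$. Hence $\log y_d$ is strictly concave in $\log t$, and $\log\psi_S$ is strictly convex in $\log t$. Differentiating (11) gives

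$$
\phi_S'(t)=1-\sum_{d\in S}\frac{ty_d'(t)}{y_d(t)}=\frac{t\psi_S'(t)}{\psi_S(t)},
$$

so $\phi_S$ and $\psi_S$ rise and fall together. Both tend to infinity with $t$. As $t\to0$, $\phi_S(t)\to0$ and $\psi_S(t)\sim t^{1-s/2}\prod_{d\in S}w_d^{-1/2}$.

For $s=2$, both functions therefore increase, and $c_S$ is defined as $\prod_{d\in S}w_d^{-1/2}$. For $s\ge3$, both first decrease and then increase. In that case $\phi_S$ has a unique positive zero $t_S$, and $c_S$ is defined as $\psi_S(t_S)$. In both cases, only the largest root of $\psi_S(t)=c$ can have $\phi_S(t)>0$, and $\beta_S(c)>0$ exactly when $c>c_S$. The **critical constant** of the frequency is

$$
c_\lambda=\min_{S\in\mathcal S_*}c_S .
$$

**Theorem 3 (Multiplicity in the Critical Window).** *Under (2),*

$$
\frac{m_\lambda}{M^{s-1}}\to a_*\sum_{S\in\mathcal S_*}\beta_S(c)
$$

*in probability. The limit is positive if and only if $c>c_\lambda$.*

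**Proof.** By Theorem 2, it suffices to compute the nullity of $\partial_{\mathcal I}$. The first part of the proof identifies the local limit of its incidence graph. The second gives an upper bound by the recursion of [8], [10], and the third gives a lower bound by peeling, as in [9].

*Local limit.* Let $\mathcal T_S$ be the following random tree. The root is a cell with one face of each color $d\in S$. A face of color $d$ has an independent Poisson number of child cells with mean $cw_d$. Each of these has one child face of every other color.

Suppose first that dominant cells are sampled independently with probability $\rho$. Explore to a fixed depth from one sampled cell of type $S$, or from two with no common symbol. Whp every newly found cell brings a symbol not seen before. Exchanging two dimensions of equal size does not change the list of weights $w_d$. The neighborhoods therefore converge to independent copies of $\mathcal T_S$.

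For $\mathcal I$, equation (6) and the Bonferroni inequalities give

$$
\Pr(X\subseteq\mathcal I,\ Z\cap\mathcal I=\emptyset)=(1+o(1))\rho^{|X|}(1-\rho)^{|Z|}
$$

uniformly over disjoint sets of dominant cells with $|X|=O(1)$ and $|Z|=O(M)$. Prescribing one or two neighborhoods is an event of this form, so $\mathcal I$ has the same limits. There are $a_*M^s$ cells of type $S$. By Chebyshev's inequality, every bounded function $g$ of a neighborhood of fixed depth satisfies

$$
M^{1-s}\sum_{\sigma\in\mathcal I\text{ of type }S}g(\sigma)\to a_*c\,\mathrm E[g(\mathcal T_S)] \tag{12}
$$

in probability.

*Upper bound.* The nullity is the trace of the orthogonal projection onto the kernel, so

$$
\dim\ker\partial_{\mathcal I}=\sum_{\sigma\in\mathcal I}\min_u\|e_\sigma-\partial_{\mathcal I}^\top u\|^2 .
$$

Restricting $u$ to the first $n$ generations of faces around $\sigma$ bounds each term by a local quantity $h^{(n)}\le1$. On a tree, minimizing from the leaves shows that $h^{(n)}$ is the root value of the recursion

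$$
h_\sigma=\Big(1+\sum_{\tau\text{ child of }\sigma}H_\tau^{-1}\Big)^{-1},\qquad H_\tau=\sum_{\sigma'\text{ child of }\tau}h_{\sigma'} .
$$

Here $h=1$ on cells of generation $n$, and $0^{-1}=\infty$. These values decrease with $n$, and their limits satisfy the same recursion.

On $\mathcal T_S$, let $h$ and $H_d$ be the limits at the root and at its face of color $d$. The $H_d$ are independent. Each is a Poisson sum of independent copies of $h_d=(1+\sum_{e\ne d}H_e^{-1})^{-1}$. Put $y_d=\Pr(H_d>0)$. The number $\xi_d$ of positive summands in $H_d$ is Poisson with mean $\mu_d=cw_d\prod_{e\ne d}y_e$. Therefore

$$
y_d=1-\exp\Big(-cw_d\prod_{e\ne d}y_e\Big),\qquad d\in S. \tag{13}
$$

A solution of (13) is either zero or equals $(y_d(t))_{d\in S}$, where $t=c\prod_dy_d$ is a root of $\psi_S(t)=c$. Conversely, each root gives a solution.

If some $H_d$ vanishes, then $h=0$. Otherwise $h=1-\sum_dh_d/(h_d+H_d)$. Given $h_d>0$ and $\xi_d$, the variable $h_d$ and the positive summands of $H_d$ are exchangeable. Hence

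$$
\mathrm E[h]=\prod_dy_d-\sum_d\Big(\prod_{e\ne d}y_e\Big)\mathrm E\Big[\frac{\mathbf 1\{\xi_d\ge1\}}{1+\xi_d}\Big]
=\prod_dy_d-\sum_d\frac{\Pr(\xi_d\ge2)}{cw_d}. \tag{14}
$$

This equals $0$ or $\phi_S(t)/c$, and so is at most $\beta_S(c)/c$. Applying (12) to $h^{(n)}$ and letting $n\to\infty$ proves the upper bound.

*Lower bound.* Group the dominant types by their multisets of side lengths. Cells in different groups share no face, so $\partial_{\mathcal I}$ is block diagonal, and $\beta_S$ is the same for all types in a block.

Within one block, perform $n$ rounds, each deleting all cells that have a face in no other remaining cell. The nullity of the block is at least the number of remaining cells minus the number of their faces. This difference is

$$
\sum_{\sigma\text{ remaining}}\Big(1-\sum_{\tau\subset\sigma}\frac1{\deg\tau}\Big),
$$

where $\deg\tau$ counts remaining cells. The summand is bounded and local, so (12) applies.

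On $\mathcal T_S$, consider the largest set of nonroot cells such that every child face of a member has a child in the set. Call its members viable. The probabilities $y_d$ that a face of color $d$ has a viable child form the largest solution of (13). The number $\xi_d$ of viable children is Poisson with the corresponding mean $\mu_d$. The root survives all rounds exactly when every $\xi_d\ge1$, and its faces then have limiting degrees $1+\xi_d$.

As $n\to\infty$, the expected summand therefore converges to the expression (14) at the largest solution of (13). When $\beta_S(c)>0$, this is $\beta_S(c)/c$. When $\beta_S(c)=0$, the required bound for the block is trivial. Summing over blocks completes the proof. ∎

For $c<c_\lambda$, Theorem 3 gives only $m_\lambda=o(M^{s-1})$. The next theorem shows that, for order at least three, nothing remains.

**Theorem 4 (Extinction for Order at Least Three).** *Assume (2) with $s\ge3$.*

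1. *There are constants $C_1,C_2>0$ such that whp every eigenvector of $L$ with eigenvalue $\lambda$ has between $C_1N/M$ and $C_2N/M$ nonzero entries.*
2. *If $c<c_\lambda$, then whp $\lambda$ is not an eigenvalue of $L$.*

**Proof.** The main work is to show that, for some constant $\delta>0$, whp

$$
|\operatorname{supp}f|>\delta M^{s-1}\quad\text{for all nonzero }f\in\ker\partial_{\mathcal W}. \tag{15}
$$

Both parts are then deduced from (15), the second by adding a few more failures.

*Counting supports.* Let $X$ be a minimal support of a nonzero $f$ with $\partial f=0$, and let $k=|X|$. Join two cells of $X$ if they share a face. This graph is connected by minimality. Every face of a cell of $X$ lies in another cell of $X$, so the minimum degree is at least $s\ge3$. Choose a spanning tree with at least $k/4$ leaves.

For each leaf and each of its faces, designate another cell of $X$ containing that face. Say that two leaves conflict if one designates the other. The conflict graph has average degree at most $2s$. By Turán's theorem, it has an independent set $X''$ of size $j=\lceil\eta k\rceil$, where $\eta=1/(8s+4)$. Then $X'=X\setminus X''$ is connected, and every face of a cell of $X''$ is also a face of a cell of $X'$.

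Each full cell shares a face with $O(M)$ others, so there are at most $CM^s(CM)^{k-j}$ choices for the connected set $X'$. It has at most $k$ faces of each type. By Loomis–Whitney, at most $Ck^{s/(s-1)}$ cells have all their faces among these. Since $j\ge\eta k$, there are at most $(Ck^{1/(s-1)})^j$ choices for $X''$.

For $k\le M^{s-1}$, inequality (5) now bounds the probability that $\mathcal W$ is thin and contains such an $X$ by

$$
M^s\left[C\left(\frac{k^{1/(s-1)}}{M}\right)^{\eta}\right]^k .
$$

Choose $\delta\le1$ so that the bracket is at most $1/2$ for $k\le\delta M^{s-1}$. For $k\le\log^2M$ and large $M$, it is at most $M^{-\eta/2}$. The sum over $2(s+1)/\eta\le k\le\delta M^{s-1}$ is therefore $o(1)$.

For the remaining bounded values of $k$, consider a symbol of a cell $\sigma\in X$. Each of the $s-1$ faces of $\sigma$ containing that symbol lies in a cell where $f$ has the opposite sign, and these cells are distinct. Repeating the argument from one of them shows that the symbol lies in at least $2(s-1)$ cells of $X$. Thus $X$ uses at most $sk/(2s-2)<k$ symbols. There are $O(M^{k-1})$ such sets, and (5) gives $O(M^{-k})$ for each. This proves (15).

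*Part 1.* By (8), (9), and (15), whp every nonzero $v\in V_\lambda(F)$ satisfies

$$
|\nabla v|\ge\tfrac12b\,\delta M^{s-1}=\Omega(N). \tag{16}
$$

Its support has at least $|\nabla v|/\gamma=\Omega(N/M)$ nodes. By (12) and Lemma 4, $|\mathcal W|=O(M^{s-1})$ whp. Each full cell lies in $O(N/M^s)$ nodes, so (8) gives the upper bound.

*Part 2.* Choose $c<c'<c_\lambda$, and define $p'$ by $M(p')^b=c'$. Write $F=F'\cup F''$ for independent failure sets with probabilities $1-p'$ and $1-p/p'$. The latter probability is asymptotic to $\log(c'/c)/b$, so $|F''|=\Theta(M^s)$ whp. By Theorem 3 and (16) applied at $c'$, whp $V_\lambda(F')$ has dimension $o(M^{s-1})$, and each of its nonzero members changes across an $\Omega(1/M)$ fraction of all links.

Condition on such an $F'$ and on $|F''|$, and reveal $F''$ in uniformly random order. While the current space is nonzero, fix a nonzero member $v$. No link of $\nabla v$ has been revealed, so the next link lowers the dimension with conditional probability $\Omega(1/M)$. A binomial variable with $\Theta(M^s)$ trials and this success probability is $\Omega(M^{s-1})$ whp, which exceeds the initial dimension. Hence $V_\lambda(F)=\{0\}$ whp, and Lemma 1 finishes the proof. ∎

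Order two behaves differently, because kernel vectors of bounded support persist into the window. All dominant types then have the same pair of side lengths, since the pair is determined by its sum and product. Let $\nu=1$ if these two lengths differ. Otherwise, let $\nu+1$ be the number of dimensions having that length.

**Theorem 5 (Poisson Law for Order Two).** *Assume (2) with $s=2$ and $\vartheta=c/c_\lambda<1$. Then $m_\lambda$ converges in distribution to a Poisson variable with mean*

$$
\Lambda(c)=\sum_{k\ge2}\big(1+\nu^{1-2k}\big)\frac{\vartheta^{2k}}{4k}.
$$

**Proof.** Full cells are now edges of a graph on the symbols, and $\partial$ is its unsigned incidence matrix. The dominant cells form a complete $(\nu+1)$-partite graph. The nonzero eigenvalues of its adjacency matrix, multiplied by $\rho$, converge to $\vartheta$ (once) and $-\vartheta/\nu$ ($\nu$ times).

Let $Q$ be the symmetric matrix on symbols with entry $(1+\epsilon_M)\rho_\sigma$ at each full cell $\sigma$. Entries from cells that are not dominant are $o(1/M)$. Thus $Q$ has bounded Frobenius norm, and $\|Q\|\le\vartheta_1$ for a fixed $\vartheta_1<1$ and large $M$.

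A connected graph with two cycles contains a path and two further edges, each joining an end of the path to another of its vertices. By (5), the probability that $\mathcal W$ is thin and contains such a subgraph is at most

$$
\sum_k(\mathbf 1^\top Q^k\mathbf 1)\,k^2(C/M)^2=O(1/M).
$$

On the event that $\mathcal W$ is thin, the expected number of its cycles of length $k$ is at most $\operatorname{tr}Q^k=O(\vartheta_1^k)$, which is summable. For fixed $k$, the expected number of those not contained in $\mathcal I$ is $o(1)$ by Lemma 4. Hence whp each component of $\mathcal W$ has at most one cycle, and every cycle lies in $\mathcal I$.

The unsigned incidence matrix of such a component has nullity one if there is an even cycle, and nullity zero otherwise. By (8) and (9), $m_\lambda$ is whp the number of even cycles of $\mathcal I$. By (6), the joint factorial moments of the cycle counts have the same limits as under independent sampling. The counts of cycles of length $2k$ therefore converge to independent Poisson variables with means $(\vartheta^{2k}+\nu(\vartheta/\nu)^{2k})/(4k)$. The summable bound above controls long cycles. ∎

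Since the spaces $V_\lambda(F)$ are nested, these results determine the moment of extinction.

**Corollary 1 (Extinction Time).** *Delete the links of the lattice in uniformly random order, and let $T_\lambda$ be the least number of deletions after which $\lambda=\ell M$ is not a Laplacian eigenvalue. If $s\ge3$, then*

$$
T_\lambda=\frac{a\,a_*}{2\ell}\,M^s\left(\log\frac{M}{c_\lambda}+o_P(1)\right).
$$

*If $s=2$, the same holds with $O_P(1)$ in place of $o_P(1)$. In both cases, whp the eigenvalue does not return before a fraction $1/(5a)$ of the links has been deleted. The largest frequency never returns.*

**Proof.** Give the links independent uniform labels in $[0,1]$, and let $F_q$ contain those with label at most $q$. Whp $\|L_{F_q}\|<M$ at $q=1/(4a)$, and hence at all smaller $q$. Whp more than a fraction $1/(5a)$ of the links have failed by then. By Lemma 1, the eigenspace equals the decreasing space $V_\lambda(F_q)$ throughout this range, and throughout the whole process if $\lambda=aM$.

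For fixed $c$, choose $q$ with $M(1-q)^b=c$. Binomial concentration gives

$$
|F_q|=\frac{N\gamma}{2b}\left(\log\frac Mc+o_P(1)\right)=\frac{a\,a_*}{2\ell}M^s\left(\log\frac Mc+o_P(1)\right).
$$

For $c>c_\lambda$, the eigenvalue is present whp by Theorem 3. For $c<c_\lambda$ and $s\ge3$, it is absent whp by Theorem 4. For $c<c_\lambda$ and $s=2$, it is absent with limiting probability $e^{-\Lambda(c)}$, which tends to one as $c\to0$. ∎

**Remark 1 (Computation of the Constants).** For equal sides, $a=D$, $a_*=1$, $\ell=s$, and every $w_d$ equals $D-s+1$. Let $s\ge3$. With $x=1-y_d(t)$, the equation $\phi_S(t)=0$ becomes $s(1-x)+(1+(s-1)x)\log x=0$. Comparison with Theorem 1 gives $c_\lambda=c^*_{s-1}/(D-s+1)$, which proves (1). For sides in the ratio $3:4:5$, the shape of one example in [1], numerical solution of (11) gives $c_\lambda\approx0.71$ for the largest frequency.

**Remark 2 (Order One).** If $s=1$, the lattice eigenvectors are sums of mean zero functions of single dimensions $d$ with $M_d=\lambda$. Join two symbols of dimension $d$ if some failed link exchanges them. This defines an Erdős–Rényi graph, with $k_d$ components, and $\dim V_\lambda(F)=\sum_{d:M_d=\lambda}(k_d-1)$. This case therefore reduces to the connectivity theorem of [5].

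**Remark 3 (Other Shift Operators).** For the largest frequency, a signal in $U(\ker\partial_{\mathcal I})$ is supported on nodes with no failed link. It is also an eigenvector of the percolated adjacency matrix with eigenvalue $-D$, and of the row-normalized adjacency matrix with eigenvalue $-D/\gamma$. Theorems 2 and 3 thus give lower bounds on these multiplicities. Lemma 1 relies on the positivity of $L_F$, and extinction is not proved here for those two matrices.

## IV. Conclusion

For lattice graphs of fixed dimension with side lengths in fixed integer ratios, this paper determines how long each Laplacian frequency withstands random link failures. Near extinction, the eigenspace of a frequency of order $s\ge2$ is governed by an incidence matrix of the sublattices whose boundary links have all survived. For $s\ge3$, the frequency disappears at a sharp point, while order $M^{s-1}$ such sublattices still remain. For $s=2$, the last eigenvectors correspond to even cycles, and their number is asymptotically Poisson. Open problems include the size of the $o(M^s)$ fluctuations of the extinction time for $s\ge3$, and whether the adjacency eigenvalue $-D$ disappears together with the largest Laplacian eigenvalue.
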